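# Kernel Ratio Cut: How Many Clusters Can It Find?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many clusters with more than one point an optimal ratio cut can contain, when the kernel is fixed and any number of clusters may be requested. Our first contribution is to show that the ratio cut saturates. For the Gaussian kernel and a generic compactly supported density in dimension $D\ge2$, it finds only $O(\log n)$ such clusters among $n$ points, whatever number is requested. All its other clusters are single points. Our second contribution is to determine the best case. No bounded, compactly supported density allows more than $n^{D/(2D+4)}$ such clusters, up to a logarithmic factor. The uniform distribution on the sphere attains this order, and there we find the limit law of the count. The normalized cut, in contrast, can find order $n$ such clusters.

## 1. Introduction

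Graph-based clustering turns a sample into a weighted graph and looks for a partition that cuts little weight. The minimum cut tends to isolate single vertices, so the cut of each cluster is divided by a measure of its size. Dividing by the cardinality gives the ratio cut (Hagen & Kahng, 1992), and dividing by the total degree gives the normalized cut (Ncut; Shi & Malik, 2000). Call a cluster *proper* if it has at least two points. One would expect two things of a balanced cut:

- Requesting more clusters should produce more proper clusters.
- The attainable number of proper clusters should grow in step with the sample size.

Existing large sample theory mostly fixes the number $M$ of clusters. García Trillos et al. (2016) proved consistency of the ratio cut when the bandwidth tends to zero. For dense graphs, Bolla et al. (2012) treated multiway cuts under balance constraints, and Janson et al. (2026) proved convergence of the Cheeger constant under a minimum degree condition. Blanchard et al. (2025) showed that heavy tails produce singletons in $k$-means. Our distributions have compact support, so that mechanism is absent.

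Two studies with a fixed kernel are closest to ours. von Luxburg et al. (2008) showed that eigenvectors of the unnormalized Laplacian can degenerate to Dirac-like vectors. This concerns the relaxation of the ratio cut and does not describe its exact minimizers. Terada & Yamamoto (2019) proved that Ncut converges to a weighted $k$-means clustering on a reproducing kernel Hilbert space (RKHS). They noted that their framework provides no limiting RKHS for the ratio cut, and suggested a link with the failure of unnormalized spectral clustering.

We show what this obstruction does to the optimal partition. The ratio cut is kernel $k$-means plus a charge for each cluster, equal to its mean degree. As a first contribution, we deduce that both expectations above fail: generically there are $O(\log n)$ proper clusters, simultaneously for all $1\le M\le n$. As a second contribution, we show that $n^{D/(2D+4)}$ is the largest possible order up to logarithms, and we obtain the limit law on the sphere. We know of no earlier bound on this count below the trivial $n/2$.

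Section 2 sets up the notation. Section 3 gives the upper bounds, and Section 4 gives the limit law. Section 5 compares the ratio cut with Ncut, and Section 6 concludes. Complete proofs are in the supplementary material after the references.

## 2. Preliminaries

Let $X_1,\dots,X_n$ be independent draws from a distribution $\mathbb P$ whose support is a compact metric space $\mathcal X$, and let $\mathbb P_n$ be their empirical measure. Let $k$ be a continuous positive definite kernel with RKHS $(\mathcal H_k,\|\cdot\|)$ and feature map $\psi(x)=k(x,\cdot)$. The degree functions and the degrees are
$$d=\int\psi\,d\mathbb P,\qquad \hat d_n=\frac1n\sum_{j=1}^n\psi(X_j),\qquad d_i=\hat d_n(X_i).$$
The closed convex hull $\mathcal K$ of $\psi(\mathcal X)$ is compact. Let $\mathcal N(r)$ be the largest size of a subset of $\mathcal K$ with pairwise distances at least $r$.

For a nonempty $A\subset\{1,\dots,n\}$, put $p_A=|A|/n$, and let $\bar d_A$ and $\mu_A$ be the averages of $d_i$ and $\psi(X_i)$ over $A$. For a partition $\mathscr P$ into nonempty sets, define
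$$\mathrm{Rcut}(\mathscr P)=\sum_{A\in\mathscr P}\frac1{|A|}\sum_{i\in A,\,j\notin A}k(X_i,X_j),\qquad 
\mathrm{KM}(\mathscr P)=\frac1n\sum_{A\in\mathscr P}\sum_{i\in A}\|\psi(X_i)-\mu_A\|^2 .$$
Ncut has $\sum_{i\in A}d_i$ in place of the denominator $|A|$. Since $\mathrm{Rcut}/n=\sum_A(\bar d_A-p_A\|\mu_A\|^2)$, minimizing the ratio cut is the same as minimizing
$$F(\mathscr P)=\sum_{A\in\mathscr P}\bar d_A+\mathrm{KM}(\mathscr P).\tag{1}$$
This is a form of the equivalence of Dhillon et al. (2007), with the degrees kept outside the kernel.

We call $\mathscr P$ *optimal* if it minimizes $F$ among partitions with the same number of clusters. Let $N(\mathscr P)$ be its number of proper clusters. Our main object is
$$N_n^*=\max\{N(\mathscr P):\ \mathscr P\text{ is optimal},\ 1\le|\mathscr P|\le n\}.$$

From Section 3.2 on, we make the following assumption.

**(G)** The kernel is $k(x,y)=\exp(-|x-y|^2/(2\sigma^2))$ on $\mathbb R^q$, with $\sigma$ fixed. The compact set $\mathcal X$ lies in a connected, real-analytic, embedded submanifold $\mathcal M\subset\mathbb R^q$ of dimension $D\ge2$, and $\mathbb P$ has a bounded density on $\mathcal M$.

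The main examples are $\mathcal M=\mathbb R^D$ and the unit sphere $S^D$. The density need not be smooth or bounded below. Positive constants $c,C$ may change from line to line and never depend on $n$ or $M$.

## 3. Saturation of the kernel ratio cut

### 3.1. Basic structural results

The results of this subsection hold for every kernel of Section 2. The first says that a small cluster, or one close to another cluster, must have its degrees concentrated near a common value.

**Lemma 1.** *Let $\mathscr P$ be optimal, with $N(\mathscr P)\ge3$. There are $\tau\in\mathbb R$ and a family $\mathcal A$ consisting of all proper clusters but one, with the following properties. For $A\in\mathcal A$, put $\rho_A=\min_{B\in\mathcal A\setminus\{A\}}\|\mu_A-\mu_B\|$. Then*

**(i)** $\displaystyle a_A:=\frac1{|A|}\sum_{i\in A}|d_i-\tau|\le5p_A\rho_A^2$;

**(ii)** $\displaystyle\min_{y\in\mathbb R}\frac1{|A|}\sum_{i\in A}|u(X_i)-y|\le7\rho_A$ *for every $u\in\mathcal H_k$ with $\|u\|\le1$.*

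*Proof.* Given in Section A.1. □

We say that the degrees are *$(L,b)$-spread* if
$$\#\{i:d_i\in I\}\le nL|I|+b\qquad\text{for every interval }I.$$

**Theorem 2.** *Suppose that the degrees are $(L,b)$-spread. Then every optimal partition has at most $1+\mathcal N((80L)^{-1/2})$ clusters which, together with its singletons, cover all but at most $4b$ points.*

*Proof.* Given in Section A.2. □

The requested number of clusters does not appear in this bound.

**Corollary 3.** *Suppose that the law of $d(X_1)$ has no atoms. For every $\epsilon>0$ there is $K<\infty$ such that, almost surely for all large $n$, every optimal partition has at most $K$ clusters which, together with its singletons, cover all but $\epsilon n$ points.*

*Proof.* Almost surely $\|\hat d_n-d\|_\infty\to0$, by the law of large numbers in $\mathcal H_k$. By the Glivenko–Cantelli theorem, there is a nonrandom $\eta>0$ such that eventually no interval of length $\eta$ contains more than $\epsilon n/4$ degrees. The degrees are then $(1/\eta,\epsilon n/4)$-spread. □

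### 3.2. Rates for the Gaussian kernel

Call a function *Morse* if its restriction to $\mathcal M$ has no degenerate critical point in $\mathcal X$.

**Theorem 4.** *Assume (G), and suppose that $d$ is Morse. Almost surely, for all large $n$,*
$$N_n^*\le C\log n .$$
*If $D\ge3$, then in addition every optimal partition has at most $C$ clusters which, together with its singletons, cover all but $C\log n$ points.*

Among the distributions satisfying (G) with a given support, those with a Morse degree function form an open dense set in total variation (Section B.2). Without this condition we have the following bound.

**Theorem 5.** *Under (G) alone,*
$$N_n^*=O_P\big(n^{D/(2D+4)}(\log n)^{2D/(D+2)}\big).$$

*Proof.* Both theorems are proved in Section B. □

## 4. The limit law on the sphere

Let $\mathbb P$ be uniform on $S^D$, with $D\ge2$. Then $d$ equals a constant $d_0$ on the sphere, so the population ratio cut and the population Ncut are proportional. The empirical degrees, however, fluctuate by $n^{-1/2}$, while the $N$th center of $k$-means saves distortion of order $N^{-1-2/D}$. This suggests saturation at the scale
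$$\kappa_n=n^{D/(2D+4)} .$$

To state the limit we use Zador's theorem on manifolds (Kloeckner, 2012, Theorem 1.2). For a Borel set $B\subset S^D$ of positive measure and geodesic distance, it gives
$$\frac1{\sigma^2}\min_{|\mathcal C|\le j}\int_B\operatorname{dist}(x,\mathcal C)^2\,\mathbb P(dx)\sim Z\,\mathbb P(B)^{1+2/D}j^{-2/D}\qquad(j\to\infty).\tag{2}$$
Here $Z=Z_D\operatorname{vol}(S^D)^{2/D}/\sigma^2$, and $Z_D$ is the quadratic quantization constant of the unit cube.

Let $G$ be the centered Gaussian field on $S^D$ with covariance $\int k(x,z)k(y,z)\,\mathbb P(dz)-d_0^2$. For $\alpha\in[0,1]$, define $\theta_\alpha\in[\min G,\max G]$ by $\mathbb P\{x:G(x)\le\theta_\alpha\}=\alpha$, and set
$$\Phi(\alpha)=\int_{\{G>\theta_\alpha\}}\left(\frac{2Z}{D\,(G(x)-\theta_\alpha)}\right)^{D/(D+2)}\mathbb P(dx).$$

**Theorem 6.** *Let $\mathscr P_n$ be optimal with $M_n$ clusters, where $M_n/n\to\alpha\in[0,1]$ and $M_n/\kappa_n\to m\in[0,\infty]$. Then, in distribution,*
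$$\frac{N(\mathscr P_n)}{\kappa_n}\to\min\{m,\Phi(\alpha)\},\qquad \frac{N_n^*}{\kappa_n}\to\max_{0\le\alpha\le1}\Phi(\alpha).$$
*The last limit is almost surely positive and finite.*

*Proof.* Given in Section C. □

Thus the exponent in Theorem 5 is sharp. Almost all requested clusters are proper until $M$ reaches the random threshold $\Phi(0)\kappa_n$. The count then stays at that level as long as $M=o(n)$. On the two-dimensional sphere, the ceiling has order $n^{1/4}$.

## 5. Difference between the ratio cut and Ncut

Saturation is caused by the first term of (1). Ncut has no such term.

**Proposition 7.** *Assume (G). Almost surely, for all large $n$ and all $M\le n/2$, every minimizer of Ncut with $M$ clusters has at least $cM$ proper clusters.*

*Proof.* Given in Section D. □

The largest attainable numbers of proper clusters therefore compare as follows.

| Distribution satisfying (G) | Ratio cut | Ncut |
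|---|---|---|
| Morse degree function | $O(\log n)$ | $\Theta(n)$ |
| Uniform on $S^D$ | $\Theta_P(n^{D/(2D+4)})$ | $\Theta(n)$ |
| Arbitrary | at most $n^{D/(2D+4)+o(1)}$ | $\Theta(n)$ |

## 6. Conclusions

With a fixed kernel, dividing by cardinality prevents singletons only up to a limited number of clusters. The limit is governed by the spread of the degrees, and sampling noise alone creates enough spread to impose it. Hence the ratio cut and Ncut can behave very differently even when their population criteria agree.

Our results concern exact minimizers, and the rates require a fixed bandwidth and $D\ge2$. We have not determined whether the logarithms in Theorems 4 and 5 are necessary.

---

# Supplementary material

## A. Proofs of the structural results

### A.1. Proof of Lemma 1

By the variance decomposition used by Ward (1963), splitting a cluster $A\cup B$ into $A$ and $B$ changes $F$ by
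$$\pi(A,B)=\frac{p_B\bar d_A+p_A\bar d_B}{p_A+p_B}-\frac{p_Ap_B}{p_A+p_B}\|\mu_A-\mu_B\|^2 .$$
Let $\tau$ be the minimum of $\pi$ over all splits of all proper clusters. Choose a cluster $A_0$ attaining it, and let $\mathcal A$ consist of the other proper clusters. Put $e_i=d_i-\tau$ and $\bar e_A=\bar d_A-\tau$. Then $\pi(A,B)-\tau$ has the sign of $\bar e_A/p_A+\bar e_B/p_B-\|\mu_A-\mu_B\|^2$. Hence every split $A=A'\cup A''$ of a proper cluster satisfies
$$\frac{\bar e_{A'}}{p_{A'}}+\frac{\bar e_{A''}}{p_{A''}}\ge\|\mu_{A'}-\mu_{A''}\|^2.\tag{A.1}$$
Merging distinct $A,B\in\mathcal A$ and splitting $A_0$ preserves the number of clusters. Optimality gives $\pi(A,B)\le\tau$, that is,
$$\frac{\bar e_A}{p_A}+\frac{\bar e_B}{p_B}\le\|\mu_A-\mu_B\|^2.\tag{A.2}$$

**(i)** Let $s=|A|$. Taking $A'=\{i\}$ in (A.1) gives $(s-2)e_i+\bar e_A\ge0$. Averaging over $i\in A$ shows that $\bar e_A\ge0$ for every proper cluster. Then (A.2) yields $\bar e_A\le p_A\rho_A^2$ for $A\in\mathcal A$.

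If $s\ge3$, then $e_i\ge-\bar e_A$. Thus $|e_i|\le e_i+2\bar e_A$ and $a_A\le3p_A\rho_A^2$.

Now let $A=\{i,j\}$ with $e_j\ge e_i$, so that $a_A\le e_j$. By (A.1), $\|\psi(X_j)-\mu_A\|^2\le\bar e_A/p_A\le\rho_A^2$. Move $j$ to a cluster $B\in\mathcal A$ attaining $\rho_A$. The term KM increases by at most $(2\rho_A)^2/n=2p_A\rho_A^2$. The first term of (1) changes by
$$\bar e_A-e_j+\frac{e_j-\bar e_B}{|B|+1}\le p_A\rho_A^2-\frac23e_j .$$
The total change is nonnegative, so $e_j\le\frac92p_A\rho_A^2$.

**(ii)** Order $A$ by the values $u(X_i)$. Split it into a lower part $A'$ and an upper part $A''$ of sizes $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$. Both sizes are at least $s/3$, so (A.1) and (i) give
$$\|\mu_{A'}-\mu_{A''}\|^2\le9a_A/p_A\le45\rho_A^2 .$$
If $y$ separates the two sets of values, the mean of $|u(X_i)-y|$ over $A$ is at most $\langle u,\mu_{A''}-\mu_{A'}\rangle\le7\rho_A$. □

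### A.2. Proof of Theorem 2

We may assume $N(\mathscr P)\ge3$. Put $r=(80L)^{-1/2}$. The centers of the clusters with $\rho_A\ge r$ are $r$-separated, so there are at most $\mathcal N(r)$ of them.

Let $U$ be the union of the remaining clusters of $\mathcal A$, and suppose that it is nonempty. By Lemma 1(i),
$$\frac1n\sum_{i\in U}|e_i|\le5r^2\sum_{A\subset U}p_A^2\le5r^2p_U^2 .$$
At least half of the points of $U$ therefore have $|e_i|\le10r^2p_U$. Hence $|U|/2\le20Lr^2|U|+b$, which gives $|U|\le4b$. □

We also record that, for $(L,b)$-spread degrees and every $r>0$,
$$\#\{A\in\mathcal A:\rho_A<r\}\le(80Lr^2+b)\log_2n.\tag{A.3}$$
Indeed, such a cluster with $s\le|A|<2s$ has at least $s/2$ points with $|e_i|\le20sr^2/n$. The sample contains at most $40Lsr^2+b$ such points. Summing over $s=2,4,8,\dots$ gives (A.3).

## B. Proofs of Theorems 4 and 5

We use the following elementary consequences of (G). Balls of radius $r$ have $\mathbb P$-measure at most $Cr^D$, and $Cr^{-D}$ of them cover $\mathcal X$ when $r\le2$. The norm of $\mathcal H_k$ dominates the supremum norm and, up to a constant, the $C^2$ norm. On $\mathcal X$,
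$$c|x-y|\le\|\psi(x)-\psi(y)\|\le|x-y|/\sigma .$$

The functions $u_\beta(x)=(x/\sigma)^\beta e^{-|x|^2/(2\sigma^2)}/\sqrt{\beta!}$, indexed by multi-indices, form the standard orthonormal basis of $\mathcal H_k$. On $\mathcal X$ we have $\sum_{|\beta|=j}u_\beta^2\le C^j/j!$. For $r\le1$, the set $\mathcal K$ thus lies within $r/4$ of the unit ball of a subspace of dimension at most $C\log^q(2/r)$. Consequently,
$$\log\mathcal N(r)\le C\log^{q+1}(2/r).\tag{B.1}$$

For a function $f$, let $Q(f,t)=\sup_a\mathbb P\{x:a\le f(x)\le a+t\}$.

### B.1. Auxiliary lemmas

**Lemma B.1.** *In Lemma 1, each $A\in\mathcal A$ has a sample point $z_A$ with $|A|^{-1}\sum_{i\in A}|X_i-z_A|\le C\rho_A$. For any ball $B$ of radius $r$, at most $C$ clusters satisfy $z_A\in B$ and $r\le\rho_A<2r$. In particular,*
$$\#\{A\in\mathcal A:\rho_A\ge r\}\le Cr^{-D}.\tag{B.2}$$

*Proof.* Each coordinate of $x$ equals $\sigma u_\beta(x)/u_0(x)$ for some $|\beta|=1$. Hence $|x-y|\le C\sum_{|\beta|\le1}|u_\beta(x)-u_\beta(y)|$ on $\mathcal X$. By Lemma 1(ii), the mean pairwise distance in $A$ is at most $C\rho_A$. This gives $z_A$.

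Let $\mathcal S$ be the closed convex hull of the derivatives $\partial_v\psi(x)$, for $x\in\operatorname{conv}\mathcal X$ and $|v|\le1$. It is compact, and $\psi(x)-\psi(z)\in|x-z|\mathcal S$ for $x,z\in\mathcal X$. Fix $z\in B\cap\mathcal X$. The centers in question are $r$-separated points of $\psi(z)+Cr\mathcal S$, so their number is bounded independently of $r$.

Since $\rho_A\le2$, covering $\mathcal X$ at the scales $2^jr\le2$ gives (B.2). □

The next lemma handles the dependence between $\hat d_n$ and the points at which it is evaluated.

**Lemma B.2.** *Fix $L\ge1$, and put $b=\lceil\log\mathcal N(1/L)+3\log n\rceil+2$ and $\eta=b/(nL)$. With probability at least $1-n^{-2}$, the inequality $Q(\hat d_n,\eta)\le L\eta/60$ implies that the degrees are $(L,b)$-spread.*

*Proof.* We may assume $b\le n$. It suffices that no interval of length $\eta$ contains $b$ degrees. For a set $S$ of $b$ indices and an element $u$ of a fixed maximal $1/L$-separated subset of $\mathcal K$, put
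$$f_{S,u}=\frac1n\sum_{j\notin S}\psi(X_j)+\frac bn\,u .$$
For each $S$, some $u$ satisfies $\|f_{S,u}-\hat d_n\|_\infty\le\eta$. If the implication fails, there is therefore a pair $(S,u)$ such that:

- $Q(f_{S,u},6\eta)\le8b/(60n)$;
- the values $f_{S,u}(X_i)$, $i\in S$, are within $3\eta$ of each other.

For a fixed pair, condition on the points outside $S$ and on one point of $S$. The two properties then hold together with probability at most $(8b/(60n))^{b-1}$. Since $8e/60<1/e$, the union bound gives
$$\mathcal N(1/L)\Big(\frac{en}b\Big)^b\Big(\frac{8b}{60n}\Big)^{b-1}\le\mathcal N(1/L)\,n\,e^{2-b}\le n^{-2}.\qquad\square$$

Put $V(t)=t$ if $D\ge3$, and $V(t)=t\log(e+1/t)$ if $D=2$. This function is increasing, and $V(\lambda t)\le\lambda V(t)$ for $\lambda\ge1$.

**Lemma B.3.** *If $g\in\mathcal H_k$ is Morse, then $Q(f,t)\le C_gV(t)$ for all $t>0$ and all $f$ in a neighborhood of $g$.*

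*Proof.* Away from the finitely many critical points of $g$, cover $\mathcal X$ by finitely many coordinate boxes, on each of which some partial derivative of $g$ is bounded away from zero. The same holds for $f$ near $g$. By Fubini's theorem, these boxes contribute at most $Ct$.

Near a critical point of $g$, the function $f$ has one critical point $z$. There $|\nabla f(x)|\ge c|x-z|$ and the second derivatives are bounded, uniformly in $f$. The annulus $r\le|x-z|\le2r$ is thus covered by boundedly many cubes of side $c'r$, on each of which some partial derivative has modulus at least $c'r$. It contributes at most $C\min(r^D,r^{D-2}t)$. Sum over dyadic $r$. □

The last lemma uses a Fourier energy argument in the style of Kaufman (1968).

**Lemma B.4.** *Under (G), $\mathbb E\,Q(\hat d_n,t)\le Ct\sqrt n\log n$ for $n\ge2$ and $t\ge n^{-2}$.*

*Proof.* Let $\mathcal V$ consist of the functions $(\psi(x)-\psi(y))/|x-y|$ for distinct $x,y\in\mathcal X$, and the functions $\partial_w\psi(x)$ for $x\in\mathcal X$ and unit vectors $w$ tangent to $\mathcal M$ at $x$. This set is compact in $\mathcal H_k$.

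Every $v\in\mathcal V$ is analytic. It is nonconstant on $\mathcal M$, because $v(x)>v(y)$ in the first case and $\partial_wv(x)=\sigma^{-2}$ in the second. Its gradient on $\mathcal M$ is therefore nonzero almost everywhere. Choose finitely many coordinate boxes whose union has $\mathbb P$-measure at least $3/4$, on each of which some partial derivative of $v$ is bounded away from zero. The same boxes serve a neighborhood of $v$. By compactness,
$$\mathbb P(v\in E)\le1/4+C|E|\qquad\text{for all }v\in\mathcal V\text{ and Borel }E\subset\mathbb R .$$

We have $|v|\le1/\sigma$. For $s\ne0$, $\phi\in\mathbb R$ and $\gamma\le1$, the set of $a\in[-1/\sigma,1/\sigma]$ with $sa-\phi$ within $\gamma$ of $2\pi\mathbb Z$ has length at most $C\gamma(1+1/|s|)$. Take $\gamma=c\min(|s|,1)$ with $c$ small, so that $v(X_1)$ avoids this set with probability at least $1/2$. Choosing $\phi$ to be the argument of $\mathbb Ee^{isv(X_1)}$ gives
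$$|\mathbb Ee^{isv(X_1)}|\le1-\tfrac12(1-\cos\gamma)\le\exp\{-c\min(s^2,1)\}.$$

Let $\varphi(u)=\int e^{iu\hat d_n}\,d\mathbb P$. By independence, and since $D\ge2$,
$$\mathbb E|\varphi(u)|^2\le\iint e^{-cu^2|x-y|^2/n}\,\mathbb P(dx)\mathbb P(dy)+e^{-cn}\le C\min(1,n/u^2)+e^{-cn}.$$
The inequality of Esseen (1966) bounds the concentration function of any distribution by its characteristic function. Here it reads $Q(\hat d_n,t)\le Ct\int_{|u|\le1/t}|\varphi(u)|\,du$. Take expectations and use $\mathbb E|\varphi|\le(\mathbb E|\varphi|^2)^{1/2}$. □

### B.2. Proof of Theorem 4

Almost surely $\hat d_n\to d$ in $\mathcal H_k$, so Lemma B.3 eventually applies to $\hat d_n$. Let $L$ be a large constant if $D\ge3$, and a large multiple of $\log n$ if $D=2$. By Lemma B.2, (B.1) and the Borel–Cantelli lemma, the degrees are eventually $(L,b)$-spread with $b=O(\log n)$.

Theorem 2 gives both claims for $D\ge3$. For $D=2$, using (B.2) in its proof gives $N_n^*\le2+CL+2b=O(\log n)$. □

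**Genericity of the Morse condition.** The condition is open because $d$ depends continuously on $\mathbb P$ in total variation. For a nonzero tangent vector $w$ at $x$, the analytic function $\partial_w\psi(x)$ is nonzero $\mathbb P$-almost everywhere. Hence the gradients at $x$ of the functions $\int_B\psi\,d\mathbb P$, with $B$ Borel, span the tangent space. By compactness, finitely many sets $B_j$ suffice throughout a neighborhood of $\mathcal X$ in $\mathcal M$. The parametric transversality theorem shows that the degree function of $(1+\sum_jt_j\mathbb 1_{B_j})\mathbb P$ is Morse for almost every small $(t_j)$. Normalizing these measures proves density.

### B.3. Proof of Theorem 5

Fix $\lambda\ge1$ and take $L=\lambda\sqrt n\log n$. By Lemmas B.2 and B.4 and Markov's inequality, for large $n$ the degrees are $(L,b)$-spread with probability at least $1-C/\lambda-n^{-2}$. Here $b=O(\log^{q+1}n)$. On this event, (A.3) and (B.2) give
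$$N_n^*\le2+Cr^{-D}+(80Lr^2+b)\log_2n .$$
Choose $r=(L\log n)^{-1/(D+2)}$. □

## C. Proof of Theorem 6

Steps 3 and 4 below adapt the variational approach to quantization of Bouchitté et al. (2002). The additional difficulty is that clusters on the level set $\{G=\theta_\alpha\}$ cost nothing in the limit. Step 1 shows that their number is negligible.

Put $\ell=n^{-1/(2D+4)}$, so that $\kappa_n=\ell^{-D}$ and $\ell^{D+2}=n^{-1/2}$. We write $E^r$ for the closed $r$-neighborhood of $E\subset S^D$.

**Step 0: reduction to a deterministic statement.** By the central limit theorem in $\mathcal H_k$, the function $g_n=\sqrt n(\hat d_n-d)$ converges in law to a Gaussian element whose restriction to the sphere is $G$.

By rotation invariance, the spherical harmonic coefficients of $G$ are independent. The degree-one part of $k(\cdot,y)$ is a positive multiple of $x\mapsto x\cdot y$, so that of $G$ is $\xi\cdot x$ with $\xi$ a nondegenerate Gaussian vector. For any smooth $f$ on a submanifold, $f+a\cdot x$ is Morse for almost every $a$ (Guillemin & Pollack, 1974, §1.7). Hence $G$ is almost surely Morse. In particular, its distribution function under $\mathbb P$ is continuous and strictly increasing on its range. Lemma B.3 gives $\Phi(\alpha)<\infty$.

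The following two properties hold with probability tending to one.

- The degrees are $(L,b)$-spread with $L=\sqrt n\log^2n$ and $b=O(\log^{q+1}n)$. This follows from Lemmas B.2 and B.4.
- There is a map $T_n$ sending $\mathbb P$ to $\mathbb P_n$ that moves no point by more than $n^{-1/D}\log n=o(\ell)$. Indeed, García Trillos et al. (2020, Theorem 2) give the bound $Cn^{-1/D}(\log n)^{3/4}$ for positive Lipschitz densities on compact connected manifolds of dimension $D\ge2$.

Apply Skorokhod's representation to $g_n$ and the indicator of these properties, noting that $g_n$ determines $\mathbb P_n$. We may then assume that $g_n\to G$, that $G$ is Morse, and that both properties hold for all large $n$. Constants may now depend on $G$. We prove $N(\mathscr P_n)/\kappa_n\to\min\{m,\Phi(\alpha)\}$ for every sequence or subsequence as in the theorem. The case $m=0$ is trivial, so let $m>0$.

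Take $\mathcal A$ from Lemma 1, with $\mathcal A=\emptyset$ if $N(\mathscr P_n)\le2$. Choose $z_A$ arbitrarily for the at most two other proper clusters, and put
$$\nu_n=\kappa_n^{-1}\sum_{A\text{ proper}}\delta_{z_A}.$$

**Step 1: the masses of $\nu_n$ are bounded, and all limit points are absolutely continuous.** For $A\in\mathcal A$, let $t_A=\sqrt n\,a_A$. This is the mean of $|g_n(X_i)-\tau'|$ over $A$, where $\tau'=\sqrt n(\tau-d_0)$. Lemma 1(i) becomes
$$t_A\ell^{D+2}\le5p_A\rho_A^2.\tag{C.1}$$
By Lemma B.1 and a covering argument, for every $E\subset S^D$,
$$\#\{A:z_A\in E,\ R\le\rho_A<2R\}\le CR^{-D}\,\mathbb P(E^R).\tag{C.2}$$
If $t_A\le t$ and $\rho_A<2R$, then $|g_n(z_A)-\tau'|\le t+CR$. For $r\le t$, Lemma B.3 and (C.2) therefore give
$$\#\{A:t_A\le t,\ \rho_A\ge r\}\le C\sum_{j\ge0}(2^jr)^{-D}V(2^jt)\le Cr^{-D}V(t).\tag{C.3}$$
Fix $\delta\in(0,1)$ and a closed set $E$. We count three groups of clusters.

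*(a) Clusters with $t_A\le\ell$.* Apply (C.3) and (A.3) with $r=\ell^{1+1/(2D)}$. Their number is at most
$$C\kappa_n\big(\ell^{1/2}\log n+\ell^{1/D}\log^3n\big)+b\log_2n=o(\kappa_n).$$

*(b) Clusters with $\ell<t_A\le\delta$.* Consider those with $t/2<t_A\le t$, where $t=2^{-j}\delta\ge\ell$. Put $r=\ell t^{1/(D+2)}\le t$.

If $\rho_A<r$, then $p_A\ge r^D/10$ by (C.1). At least half of the points of $A$ lie in $\{|g_n-\tau'|\le2t\}$. This set has empirical measure at most $CV(t)$, by Lemma B.3 and the map $T_n$. Together with (C.3), this leaves at most $Cr^{-D}V(t)$ clusters for the given $t$.

Summing over $j$ gives at most $\omega(\delta)\kappa_n$ clusters, where $\omega(\delta)=C\delta^{2/(D+2)}\log(e/\delta)$.

*(c) Clusters with $t_A>\delta$ and $z_A\in E$.* Put $r=\ell\delta^{1/(D+2)}$. If $\rho_A<r$, then $p_A\ge r^D/5$, and at least half of the points of $A$ lie in $E^{Cr}$. There are at most $Cr^{-D}(\mathbb P(E)+o(1))$ such clusters. The same bound holds for $\rho_A\ge r$, by summing (C.2) over $R=2^jr$ and using dominated convergence.

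Combining the three counts gives
$$\limsup_n\nu_n(E)\le\omega(\delta)+C\delta^{-D/(D+2)}\,\mathbb P(E).$$
Taking $E=S^D$ bounds the masses. Applying the inequality to shrinking neighborhoods of a compact null set, and then letting $\delta\to0$, shows that no limit point charges that set.

Pass to a subsequence with $\nu_n\to\nu=h\,\mathbb P$ weakly. Then $N(\mathscr P_n)/\kappa_n\to\int h\,d\mathbb P\le m$. It remains to identify $h$.

**Step 2: location of the singletons.** Put $f=G-\theta_\alpha$ and $\Omega=\{f>0\}$. Exchanging a singleton $i$ with a point $j$ of a proper cluster $A$ changes $F$ by at most $(d_j-d_i)(1-1/|A|)+4/n$. Hence
$$g_n(X_i)\le g_n(X_j)+8/\sqrt n .$$
By Step 1, the fraction of points that are singletons tends to $\alpha$. It follows that, uniformly, $f\le o(1)$ on singletons and $f\ge-o(1)$ on proper clusters. Thus $h=0$ almost everywhere outside $\Omega$. This settles the case $\alpha=1$, so assume $\alpha<1$.

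**Step 3: lower bound on the cost.** Let $d_{(1)}\le\dots\le d_{(n)}$ be the ordered degrees, and define
$$\mathcal E_n(\mathscr P)=\ell^{-2}\Big(F(\mathscr P)-\sum_{i\le M_n}d_{(i)}\Big),\qquad J(h)=\int_\Omega\big(fh+Zh^{-2/D}\big)\,d\mathbb P .$$
We show that $\liminf_n\mathcal E_n(\mathscr P_n)\ge J(h)$.

The degrees of the singletons sum to at least $\sum_{i\le M_n-N(\mathscr P_n)}d_{(i)}$. The degree terms of $\mathcal E_n$ are therefore at least
$$\kappa_n^{-1}\sum_{A\text{ proper}}\sqrt n\,(\bar d_A-d_{(M_n)}).$$
The summands are uniformly bounded and equal $f(z_A)+O(\rho_A)+o(1)$ for $A\in\mathcal A$. By (B.2), only boundedly many $\rho_A$ exceed any fixed positive number. The display thus tends to $\int fh\,d\mathbb P$.

For the term KM, let $c_A$ minimize $\|\psi(\cdot)-\mu_A\|$ over $S^D$. For $A\in\mathcal A$ we have $|c_A-z_A|\le C\rho_A$, so the points $c_A$ also have limit measure $\nu$.

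Fix a small $\eta>0$. The vector $\mu_A-\psi(c_A)$ is orthogonal to the tangent space of $\psi(S^D)$ at $\psi(c_A)$. If $\|\psi(x)-\mu_A\|\le\eta$, this vector has norm at most $\eta$, and $\operatorname{dist}(x,c_A)\le C\eta$. Taylor's formula then gives
$$\|\psi(x)-\mu_A\|^2\ge(1-C\eta)\,\sigma^{-2}\operatorname{dist}(x,c_A)^2 .$$
Let $\mathcal C_n$ consist of the points $c_A$ of the proper clusters and a fixed $\sigma\eta$-net of the sphere. For every $x\in S^D$,
$$\min_{A\text{ proper}}\|\psi(x)-\mu_A\|^2\ge(1-C\eta)\,\sigma^{-2}\operatorname{dist}(x,\mathcal C_n)^2.\tag{C.4}$$

Let $\Lambda_n$ be the measure with $\mathbb P$-density $(\sigma\ell)^{-2}\operatorname{dist}(\cdot,\mathcal C_n)^2\,\mathbb 1_{\{f>\eta\}}$. By Step 2, $T_n$ eventually maps $\{f>\eta\}$ into proper clusters. Minkowski's inequality and (C.4) give
$$\ell^{-1}\mathrm{KM}(\mathscr P_n)^{1/2}\ge\big((1-C\eta)\Lambda_n(S^D)\big)^{1/2}-o(1).$$

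Suppose that $\liminf_n\Lambda_n(S^D)$ is finite, and take a weak limit $\Lambda$ along a subsequence attaining it. Let $B\subset\{f>\eta\}$ be a closed ball. Replacing the points of $\mathcal C_n$ outside $B^\epsilon$ by a fixed $\epsilon$-net does not increase distances on $B$, and leaves at most $\kappa_n(\nu(B^\epsilon)+o(1))$ points. Applying (2) and letting $\epsilon\to0$ gives
$$\Lambda(B)\ge Z\,\mathbb P(B)^{1+2/D}\nu(B)^{-2/D}.$$
By differentiation of measures, the absolutely continuous part of $\Lambda$ has density at least $Zh^{-2/D}$ on $\{f>\eta\}$. In all cases, then,
$$\liminf_n\Lambda_n(S^D)\ge Z\int_{\{f>\eta\}}h^{-2/D}\,d\mathbb P .$$
Letting $\eta\to0$ completes the lower bound.

**Step 4: upper bound on the cost.** On $\Omega$, put
$$h_*=\Big(\frac{2Z}{D(f+\lambda)}\Big)^{D/(D+2)},$$
where $\lambda\ge0$ is the smallest number for which $\int_\Omega h_*\,d\mathbb P\le m$. This integral equals $\min\{m,\Phi(\alpha)\}$. At each point, $h_*$ is the unique minimizer of $y\mapsto(f+\lambda)y+Zy^{-2/D}$. Hence it is the unique minimizer of $J$ among nonnegative functions of integral at most $m$.

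We construct a competing partition. Fix $\eta\in(0,1)$ and $\epsilon>0$. For each band $B_j=\{(j-1)\eta<f\le j\eta\}$ of positive measure, with $j\ge1$, put
$$N_j=\Big\lfloor(1-\eta)\kappa_n\int_{B_j}h_*\,d\mathbb P\Big\rfloor .$$
For large $n$ we have $\sum_jN_j\le M_n$. Make singletons of the $M_n-\sum_jN_j$ points of lowest degree. Group the other points by band, placing those with $f\le0$ in the first group. Each group has order $n$ points. The preimage of group $j$ under $T_n$ eventually lies in
$$B_j'=\{(j-1)\eta-\epsilon\le f\le j\eta+\epsilon\}.$$

Partition group $j$ by the nearest point of an optimal $N_j$-point set in (2) for $B_j'$. Split cells further, if needed, to obtain exactly $N_j$ nonempty clusters. Splitting does not increase KM. The resulting partition has $M_n$ clusters.

By the optimality of $\mathscr P_n$, the bound $\|\psi(x)-\psi(y)\|\le\operatorname{dist}(x,y)/\sigma$, and (2),
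$$\limsup_n\mathcal E_n(\mathscr P_n)\le\int_\Omega(f+\eta)h_*\,d\mathbb P+Z\sum_j\mathbb P(B_j')^{1+2/D}\Big((1-\eta)\int_{B_j}h_*\,d\mathbb P\Big)^{-2/D}.$$
Let $\epsilon\to0$, apply Jensen's inequality on each band, and let $\eta\to0$. This bounds the left side by $J(h_*)$. By Step 3, $J(h)\le J(h_*)$, so $h=h_*$. The first limit follows.

**Step 5: the maximum.** Choose partitions attaining $N_n^*$ along a subsequence that attains $\limsup_nN_n^*/\kappa_n$. Pass to a further subsequence on which $M_n/n$ and $M_n/\kappa_n$ converge. The first limit shows that the upper limit is at most $\Phi(\alpha_0)$ for some $\alpha_0$.

For every $\alpha$, the choice $M_n=\lceil\max(\alpha n,\sqrt n)\rceil$ gives $\liminf_nN_n^*/\kappa_n\ge\Phi(\alpha)$. Hence $\Phi$ attains its maximum at $\alpha_0$, and $N_n^*/\kappa_n\to\Phi(\alpha_0)\in(0,\infty)$. □

## D. Proof of Proposition 7

Expanding the squares, as in Dhillon et al. (2007) and Terada & Yamamoto (2019), shows that minimizing Ncut with $M$ clusters is the same as minimizing
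$$\frac1n\sum_{A}\min_{\mu\in\mathcal H_k}\sum_{i\in A}d_i\,\|\psi(X_i)/d_i-\mu\|^2 .$$
On $\mathcal X$ we have $c\le\hat d_n\le1$. The map $\psi/\hat d_n$ is bi-Lipschitz uniformly in the sample, since $\hat d_n$ is uniformly Lipschitz and $\psi$ is recovered by normalizing to unit length. Writing variances through pairwise distances, we see that this cost is within constant factors of the Euclidean $k$-means cost of the same partition. By covering $\mathcal X$, a minimizer of Ncut has Euclidean cost at most $CM^{-2/D}$.

Suppose that it has $N$ proper clusters. At most $n/2$ points are singletons. By Markov's inequality, at most $n/4$ points are farther than $r=C'M^{-1/D}$ from the mean of their cluster. Thus $N$ balls of radius $r$, each meeting $\mathcal X$, contain at least $n/4$ points.

Fix a small $\epsilon>0$ and suppose that $N<cM$. If $c$ is small enough in terms of $\epsilon$, then $N\le n/8$ and $R:=(\epsilon/N)^{1/D}\ge r$. Fix an $R$-net of $\mathcal X$ with at most $CN/\epsilon$ points. Some union of at most $N$ balls of radius $3R$, centered in the net, then contains at least $n/4$ sample points.

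There are at most $(C/\epsilon)^N$ such unions, and each has $\mathbb P$-measure at most $C\epsilon$. The probability that this happens for some $N\le n/8$ is at most
$$n\,(C/\epsilon)^{n/8}\,2^n\,(C\epsilon)^{n/4}.$$
For small $\epsilon$ this is summable in $n$, and the Borel–Cantelli lemma completes the proof. □
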